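# Ocular dominance patterns at weak eye preference: An arithmetic condition for ideal wiring in the continuous model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous wire length model of Chklovskii and Koulakov, a neuron collects $N_s$ inputs from neurons of its own eye and $N_o$ from neurons of the other eye. We ask how much wire segregation can save as $N_s/N_o\to1$, and we optimize over all periodic layouts with fixed eye fractions $f_L$, $f_R$. An explicit lower bound on the wire length defines an ideal saving. We prove that this saving is asymptotically attained if and only if $f_L=f_R$ or $\sqrt{f_R/f_L}$ is irrational. In these cases nearly optimal layouts become completely segregated even though the preference vanishes. They outperform stripes of any profile, as well as circular patches on a triangular or square lattice. We also prove that the uniform mixture is optimal only when $N_s=N_o$.

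## I. INTRODUCTION

Neurons of the primary visual cortex usually favor one eye, and in many species the two classes occupy separate territories. Mitchison, 1991, proposed that this ocular dominance (OD) pattern saves wire. Chklovskii and Koulakov, 1999, turned the proposal into a minimization problem with two parameters: the fraction of left-eye neurons, and the ratio $N_s/N_o$ of same-eye to other-eye connections. They compared a uniform *Salt and Pepper* layout with *Stripes* and *Patches*.

Their phase diagram has a narrow band of *Salt and Pepper* around $N_s=N_o$. In the subsequent numerical study (Koulakov and Chklovskii, 2003), this band gives way to weakly segregated stripes and patches, which sharpen as $N_s/N_o$ moves away from one. Annealing could not resolve the region near $N_s=N_o$, so the description there rests on perturbation theory for a few candidate shapes. We know of no treatment of this region that allows arbitrary layouts.

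Does a weak preference really call for a weak pattern? To answer this we use an absolute standard. The best conceivable situation is that all neurons draw their left-eye inputs from discs of one common radius, and likewise their right-eye inputs. The layout alone would then give each neuron its surplus of same-eye partners. We ask whether any layout comes close to this ideal.

The answer depends on the arithmetic of the eye fractions. When the ideal can be approached, it takes a sharply segregated layout that belongs to none of the three phases.

We borrow two ideas from harmonic analysis. Our layouts are built with a recursion that Nazarov and Olevskii, 2017, used to construct sets with a small spectrum. Stripes are excluded with the theorem of Stein and Weiss, 1959, on the conjugate function of a set.

## II. RESULTS

We first define the model and state the results. A *layout* is a measurable function $u:\mathbb R^2\to[0,1]$, periodic with respect to some lattice, which gives the local fraction of left-eye neurons. The total density is one. Brackets denote spatial averages, and $\langle u\rangle=f\in(0,1)$. We write $u_L=u$, $u_R=1-u$, $f_L=f$, $f_R=1-f$.

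Let $m_i(x,r)$ be the integral of $u_i$ over the disc of radius $r$ centered at $x$. Connecting $x$ to the nearest $N$ neurons of class $i$ takes a length
$$\ell_i(x,N)=\int_0^\infty\big(N-m_i(x,r)\big)_+\,dr .$$
The wire length per neuron in the model of Chklovskii and Koulakov is
$$\mathcal L(u)=\sum_{i=L,R}\big\langle u_i\,\ell_i(\cdot,N_s)+(1-u_i)\,\ell_i(\cdot,N_o)\big\rangle .$$
Rescaling lengths, we set $N_o=1$ and $N_s=1+\varepsilon>0$. The *Salt and Pepper* layout $u\equiv f$ costs
$$\mathcal L^{\rm SP}=\frac23\sum_i\frac{f_i(1+\varepsilon)^{3/2}+1-f_i}{\sqrt{\pi f_i}} .$$
The ideal described in the Introduction would cost
$$\mathcal L^{0}=\frac23\sum_i\frac{(1+\varepsilon f_i)^{3/2}}{\sqrt{\pi f_i}} .$$

**Theorem 1.** *Every layout has $\mathcal L\ge\mathcal L^0$. For every $f$, Salt and Pepper is optimal if and only if $N_s=N_o$.*

With $R_i^0=(\pi f_i)^{-1/2}$, Taylor expansion gives the ideal saving
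$$\mathcal L^{\rm SP}-\mathcal L^0=\tfrac14\varepsilon^2f(1-f)(R_L^0+R_R^0)+O(\varepsilon^3).\tag{1}$$
For $\varepsilon\ne0$ we define the *efficiency* of a layout by
$$\eta(u)=\frac{\mathcal L^{\rm SP}-\mathcal L(u)}{\mathcal L^{\rm SP}-\mathcal L^0}\le1 .$$
Let $\eta^*(\varepsilon,f)$ be its supremum over all layouts of mean $f$. Put $\rho=\sqrt{f_R/f_L}=R_L^0/R_R^0$, and call $f$ *exceptional* if $\rho$ is rational and different from one. Throughout, $I$ is a compact subinterval of $(0,1)$, and $\varepsilon$ may have either sign.

**Theorem 2.**

*(a) If $f$ is not exceptional, then $\eta^*(\varepsilon,f)\to1$ as $\varepsilon\to0$. Thus (1) is the optimal saving to leading order.*

*(b) If $f$ is exceptional, then $\limsup_{\varepsilon\to0}\eta^*(\varepsilon,f)<1$.*

*(c) For each $\delta>0$, only finitely many $f\in I$ have $\liminf_{\varepsilon\to0}\eta^*(\varepsilon,f)<1-\delta$.*

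For example, the ideal is approached at $f=0.5$, $0.4$ and $0.25$, but not at $f=0.36$, $0.2$ or $0.1$. The function $f\mapsto\liminf_{\varepsilon\to0}\eta^*$ is discontinuous exactly at the exceptional fractions, which are dense.

To describe efficient layouts we use the degree of mixing $\sigma=\langle u(1-u)\rangle$, which vanishes only for complete segregation. We also use the power spectrum $\mu$, which gives weight $|\hat u(k)|^2$ to each wave vector $k\neq0$. Its total mass is $f(1-f)-\sigma$. Let $Z$ be the set of positive zeros of the Bessel function $J_1$.

**Theorem 3.** *Fix $f$, and consider layouts with $\eta\to1$ as $\varepsilon\to0$.*

*(a) Segregation becomes complete: $\sigma\to0$.*

*(b) For each $\theta>0$, $\ \mu(|k|>\theta|\varepsilon|^{-2/3})\to0$.*

*(c) If $\rho$ is not a ratio of two elements of $Z$ (in particular $f\ne1/2$), then $\mu(|k|\le Q)\to0$ for each $Q$. For almost every $f$, $\ \mu(|k|\le|\varepsilon|^{-\kappa})\to0$ for each $\kappa<2/5$.*

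By a *Stripe* layout we mean any layout that depends on one Cartesian coordinate only. A *Patch* layout takes one value on disjoint congruent discs centered on a triangular or square lattice, and another value elsewhere. Periods, profiles, radii and values are unrestricted.

**Theorem 4.** *There is $\delta=\delta(I)>0$ such that every Stripe or Patch layout with $f\in I$ and $0<|\varepsilon|<\delta$ has $\eta\le1-\delta$.*

Consequently, for each non-exceptional $f$, and for all but finitely many exceptional $f\in I$, none of the three phases is optimal once $\varepsilon\ne0$ is small enough.

Section A proves Theorem 1 and expresses the efficiency through the spectrum. Section B constructs efficient layouts, and Section C proves the obstructions. From Eq. (5) on we assume $0<|\varepsilon|\le1/8$ and $f\in I$. Positive constants $c,C$ then depend only on $I$ unless we say otherwise.

### A. Wire length and its lower bound

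*An exact identity.* For any radius $R$,
$$\ell_i(x,N)=\int_0^R(N-m_i)\,dr+G_i(x,N),\tag{2}$$
where
$$G_i=\int_0^R(m_i-N)_+\,dr+\int_R^\infty(N-m_i)_+\,dr\ \ge0 .$$
Let $e=m_i(x,R)-N$. Since $0\le\partial_rm_i\le2\pi r$, the region whose area is $G_i$ contains a triangle of height $|e|$ and base $c|e|$, as long as $R$ and $N$ stay in a compact subset of $(0,\infty)$. Hence
$$G_i\ge ce^2.$$
Conversely, suppose that $\partial_rm_i\ge c_0$ for $|r-R|\le R/2$, and that $|e|\le c_0R/2$. Then the region is contained in a triangle of base $|e|/c_0$, and
$$G_i\le e^2/(2c_0).\tag{3}$$

Apply (2) to both $N_s$ and $N_o$ with the same radius
$$R_i=\sqrt{\frac{1+\varepsilon f_i}{\pi f_i}}=R_i^0+O(\varepsilon).$$
The first term of (2) contributes
$$\Big\langle(1+\varepsilon u_i)R_i-\int_0^{R_i}m_i\,dr\Big\rangle=\tfrac23(1+\varepsilon f_i)R_i,$$
whatever the layout. Therefore
$$\mathcal L-\mathcal L^0=\sum_i\big\langle u_iG_i(\cdot,N_s)+(1-u_i)G_i(\cdot,N_o)\big\rangle\ge0 .$$
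At $\varepsilon=0$ we have $\mathcal L^0=\mathcal L^{\rm SP}$, so *Salt and Pepper* is a global optimum there.

*The uniform state is unstable whenever $N_s\ne N_o$.* Chklovskii and Koulakov stated this for $f=1/2$. We prove it for every $f$.

Let $\chi_R$ be the indicator of the disc of radius $R$. At wave number $q$, its Fourier transform has the expansion (Watson, 1944)
$$\hat\chi_R(q)=\frac{2\pi RJ_1(Rq)}q=\frac{\sqrt{8\pi R}}{q^{3/2}}\Big[\sin\Big(Rq-\frac\pi4+\frac3{8Rq}\Big)+O(q^{-2})\Big].\tag{4}$$
Fix $f$ and $\varepsilon\neq0$, and take $u=f+w\cos qx_1$ with $0<w<\frac12\min f_i$. This time use (2) with the radii $R_{is}=\sqrt{N_s/\pi f_i}$ and $R_{io}=\sqrt{N_o/\pi f_i}$. By (3) and (4), each remainder $G_i$ is $O(w^2q^{-3})$ as $q\to\infty$. Thus
$$\mathcal L-\mathcal L^{\rm SP}=-\frac{w^2}2\sum_i\int_{R_{io}}^{R_{is}}\hat\chi_r(q)\,dr+O(w^2q^{-3}).$$
After integration by parts this equals $\sqrt{2\pi}\,w^2q^{-5/2}[P(q)+O(q^{-1/2})]$, where
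$$P(q)=\sum_i\Big[\sqrt{R_{is}}\cos\big(R_{is}q-\tfrac\pi4\big)-\sqrt{R_{io}}\cos\big(R_{io}q-\tfrac\pi4\big)\Big].$$
The largest of the four radii occurs with only one sign, so $P\not\equiv0$. Being almost periodic with mean zero, $P$ falls below a fixed negative number at arbitrarily large $q$. At such $q$ we have $\mathcal L<\mathcal L^{\rm SP}$, which completes Theorem 1. ∎

*Efficiency in Fourier space.* Return to the radii $R_i$. Write $v_i=u_i-f_i$ and
$$m=m_i(x,R_i)=1+\varepsilon f_i+\chi_{R_i}*v_i .$$
The weighted sum of the two squared errors is
$$u_i(m-N_s)^2+(1-u_i)(m-N_o)^2=(\chi_{R_i}*v_i-\varepsilon v_i)^2+\varepsilon^2u(1-u).$$
We therefore define the *defect* of a layout by
$$D=\sigma+\int g(|k|)\,d\mu(k),\qquad g(q)=\sum_i\Big(\frac{\hat\chi_{R_i}(q)}\varepsilon-1\Big)^2 .$$
The ideal saving is comparable to $\varepsilon^2$. Parseval's identity and $G_i\ge ce^2$ then give, for every layout,
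$$1-\eta\ge cD.\tag{5}$$
If (3) applies at every point, with $c_0$ depending only on $I$, we also have
$$1-\eta\le CD.\tag{6}$$
Neither estimate requires the modulation of $u$ to be small. An efficient layout must be sharp, and nearly all its power must lie at wave numbers where both disc transforms are close to $\varepsilon$.

### B. Layouts that approach the bound

A sharp stripe has overtones, whose wave numbers are locked to the fundamental and cannot be tuned separately. We prove Theorem 2(a) and (c) by building an almost sharp layout with no overtones.

*A sharp pattern without overtones.* On the torus with angles $\theta_1,\dots,\theta_d$ we run the recursion of Nazarov and Olevskii:
$$U_0=f,\qquad U_j=U_{j-1}+U_{j-1}(1-U_{j-1})\cos\theta_j .$$
Each $U_j$ has values in $(0,1)$ and mean $f$. Its degree of mixing satisfies
$$\sigma_j=\sigma_{j-1}-\tfrac12\big\langle U_{j-1}^2(1-U_{j-1})^2\big\rangle\le\sigma_{j-1}-\tfrac12\sigma_{j-1}^2 .$$
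Hence $1/\sigma_j\ge1/\sigma_{j-1}+1/2$, and $\sigma_d\le2/d$.

Let $S$ be the set of nonzero $n\in\mathbb Z^d$ with all $|n_j|\le2^d$ and with last nonzero entry $+1$. The recursion shows that
$$U_d=f+\sum_{n\in S}c_n\cos(n\cdot\theta).$$
No two elements of $S$ are parallel.

*Placing the pattern in the plane.* Choose $\alpha,\beta\in\mathbb Z^d$ so that the numbers $(\alpha\cdot n)^2/(\beta\cdot n)^2$, $n\in S$, are finite, nonzero and distinct. This is possible because it only requires avoiding the zeros of finitely many nonzero polynomials.

The functions
$$\lambda_n(s)=\sqrt{(\alpha\cdot n)^2+s(\beta\cdot n)^2},\qquad s>0,$$
have distinct branch points, so they are linearly independent. Each nontrivial linear combination is analytic and has at most countably many zeros. We can therefore fix $s$ so that the numbers $\lambda_n$ are linearly independent over the countable field $\mathbb Q(\rho)$. One choice of $s$ serves for all rational $\rho$.

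For $t>0$ define the periodic layout
$$u(x)=U_d\big(t\alpha x_1+t\sqrt s\,\beta x_2\big).$$
Its wave vectors $\pm t(\alpha\cdot n,\sqrt s\,\beta\cdot n)$ are distinct and nonzero, with lengths $t\lambda_n$. So its mean is $f$, and Parseval's identity gives $\sigma=\sigma_d$.

*Tuning all wave numbers at once.* Keep $d$ fixed, put $\tau=1/\max\lambda_n$, and let $t=\tau|\varepsilon|^{-2/3}+O(1)$. Since $t(R_i-R_i^0)\to0$, Eq. (4) gives
$$\frac{\hat\chi_{R_i}(t\lambda_n)}{\varepsilon}=\operatorname{sgn}(\varepsilon)\,A_{in}\sin\Big(tR_i^0\lambda_n-\frac\pi4\Big)+o(1),$$
where $A_{in}=\sqrt{8\pi R_i^0}\,(\tau\lambda_n)^{-3/2}>1$. For each sign of $\varepsilon$ there are thus target phases $\phi_{in}$ such that the main term equals one when $tR_i^0\lambda_n\equiv\phi_{in}\pmod{2\pi}$.

We use Kronecker's theorem in the following form. A linear flow on a torus with rationally independent frequencies visits any given nonempty open set during every sufficiently long time interval. There are three cases.

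- If $\rho$ is irrational, all the numbers $R_i^0\lambda_n$ are rationally independent. A bounded adjustment of $t$ meets all the targets to any prescribed accuracy.
- If $\rho=1$, the targets for the two eyes coincide, and the same conclusion holds.
- If $\rho=a/b$ in lowest terms, write $R_L^0=ar_0$ and $R_R^0=br_0$. The phases $\psi_n=tr_0\lambda_n$ can be prescribed independently to any accuracy. The curve $\psi\mapsto(a\psi,b\psi)$ passes within $\pi/b$ of every point of the two-dimensional torus. So all targets can be met to accuracy $2\pi/b$.

It remains to check that (6) applies. As $t\to\infty$, the averages of $u-f$ over circles of radius at least $R_i/2$ tend to zero uniformly, because $u-f$ is a finite sum of waves and $J_0$ decays. The convolutions $\chi_{R_i}*v_i$ also tend to zero uniformly. Hence (3) holds for small $\varepsilon$, with a constant $c_0$ that does not depend on $d$.

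It follows that
$$\limsup_{\varepsilon\to0}(1-\eta^*)\le
\begin{cases}C/d&\text{if } f \text{ is not exceptional},\\[2pt] C/d+C_d/b^2&\text{if }\rho=a/b,\end{cases}$$
where $C_d$ depends only on $d$ and $I$. Letting $d\to\infty$ proves Theorem 2(a). Only finitely many $f\in I$ have a rational $\rho$ with denominator below a given bound, which proves Theorem 2(c). ∎

### C. Obstructions to ideal wiring

*A sharp layout has a broad spectrum.* The following estimate rests on the triangle inequality for the variogram of a set, familiar in geostatistics (see Matheron, 1993).

**Lemma.** *For every layout, every $K>0$ and every integer $n\ge1$,*
$$\mu(|k|\ge K/n)\le15\,n\,\big[\sigma+\mu(|k|>K)\big].$$

*Proof.* For $y,z\in[0,1]$,
$$(y-z)^2\le|y-z|\le(y-z)^2+y(1-y)+z(1-z).$$
Put $\gamma(h)=\frac12\langle(u(\cdot+h)-u)^2\rangle=\int(1-\cos k\cdot h)\,d\mu$. Splitting a shift into $n$ equal steps gives $\gamma(nh)\le n[\gamma(h)+\sigma]$. Averaging over a Gaussian vector $h$, we obtain
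$$\Gamma(nr)\le n[\Gamma(r)+\sigma],\qquad\Gamma(r)=\int\big(1-e^{-r^2|k|^2}\big)\,d\mu .$$
Let $B=\sigma+\mu(|k|>K)$. Since $1-e^{-y/16}\le(1-e^{-y})/8$ for $0\le y\le1$,
$$\Gamma(1/K)\le4\big[\Gamma\big(1/(4K)\big)+\sigma\big]\le\tfrac12\Gamma(1/K)+4B .$$
Thus $\Gamma(1/K)\le8B$, and $\Gamma(n/K)\le9nB$. Finally, $\Gamma(n/K)\ge(1-e^{-1})\,\mu(|k|\ge K/n)$. ∎

*Admissible wave numbers.* For $q\le c$ we have $\hat\chi_{R_L}(q)\ge1/4$, so $g(q)\ge1$. For $q>K:=C|\varepsilon|^{-2/3}$, Eq. (4) gives $g(q)\ge1/4$. The Lemma then yields
$$\mu(|k|\ge K/n)\le60\,nD.\tag{7}$$
Together, (5) and (7) prove Theorem 3(a) and (b). Taking $n=\lceil K/c\rceil$ in (7) also gives $f(1-f)\le CKD$, so that
$$D\ge c|\varepsilon|^{2/3}.\tag{8}$$

For the rest of this section we consider a sequence of layouts with $\varepsilon\to0$ and $\eta\to1$, hence $D\to0$. Call $q$ *admissible* if
$$g(q)\le\sqrt D\qquad\text{and}\qquad q\le K\sqrt D .$$
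By Markov's inequality and (7), the inadmissible wave numbers carry total power $O(\sqrt D)$.

An admissible $q$ exceeds $c$ and satisfies $|\hat\chi_{R_i}(q)|\le2|\varepsilon|$. The zeros of $\sqrt zJ_1(z)$ in $Z$ are simple, with slopes tending to $\pm\sqrt{2/\pi}$. With the asymptotics of $J_1$, this gives $|\sqrt zJ_1(z)|\ge c\operatorname{dist}(z,Z)$ for $z$ bounded away from zero. Consequently every admissible $q$ obeys
$$\operatorname{dist}(R_iq,Z)\le C|\varepsilon|q^{3/2}\le CD^{3/4}\to0 .\tag{9}$$
The same holds with $R_i^0$ in place of $R_i$.

*The scale of the pattern.* Fix $f$. A bounded sequence of admissible $q$ would have a limit point at which both $R_L^0q$ and $R_R^0q$ belong to $Z$. This proves the first statement of Theorem 3(c).

For the second, fix $\nu>0$. Given $j\in Z$, the values of $\rho$ in a bounded interval with $\operatorname{dist}(\rho j,Z)<j^{-1-\nu}$ have measure $O(j^{-1-\nu})$. These measures are summable. By the Borel–Cantelli lemma, almost every $\rho$ satisfies
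$$\operatorname{dist}(\rho j,Z)\ge c_{\rho,\nu}\,j^{-1-\nu}\qquad\text{for all }j\in Z.$$
Take for $j$ the zero nearest to $R_R^0q$. Then (9) shows that $|\varepsilon|q^{5/2+\nu}$ is bounded below on admissible $q$. Letting $\nu$ decrease to zero along a sequence completes Theorem 3. ∎

*Exceptional fractions.* Suppose that $\rho=a/b\ne1$, and write $R_L^0=ar_0$, $R_R^0=br_0$ as before. Consider any sequence of admissible $q\to\infty$. Put
$$\xi=\varepsilon q^{3/2}\to0,\qquad\phi_i=R_iq-\frac\pi4+\frac3{8R_iq}.$$
Since $\hat\chi_{R_i}(q)/\varepsilon\to1$, Eq. (4) provides integers $n_i$ such that
$$\phi_i=\pi n_i\pm\frac{\xi}{\sqrt{8\pi R_i^0}}+o(\xi)+O(q^{-2}).$$
On the other hand, $(bR_L-aR_R)q=O(\varepsilon q)=o(\xi)$, so
$$b\phi_L-a\phi_R=(a-b)\frac\pi4+\frac3{8r_0q}\Big(\frac ba-\frac ab\Big)+o(\xi)+o(1/q).$$
Comparing the two formulas shows that $\pi(bn_L-an_R)-(a-b)\pi/4$ tends to zero. It is a multiple of $\pi/4$, so it eventually vanishes. What remains is
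$$\frac{\xi}{\sqrt{8\pi r_0}}\Big(\pm\frac b{\sqrt a}\pm\frac a{\sqrt b}+o(1)\Big)=\frac3{8r_0q}\Big(\frac ba-\frac ab+o(1)\Big).$$
Because $a\ne b$, both brackets stay away from zero for every choice of signs. Hence $|\xi|q=|\varepsilon|q^{5/2}$ eventually lies between two positive constants that depend only on $f$.

It follows that, for some constant $\Lambda$, all admissible wave numbers eventually lie in two bands:
$$[\Lambda^{-1},\Lambda]\quad\text{and}\quad\big[\Lambda^{-1}|\varepsilon|^{-2/5},\ \Lambda|\varepsilon|^{-2/5}\big].$$
Apply the Lemma with cutoff $\Lambda|\varepsilon|^{-2/5}$ and $n=\lceil\Lambda^2\rceil$. It shows that the power in the upper band tends to zero. A second application, with cutoff $\Lambda$, shows the same for the lower band. But the total power tends to $f(1-f)>0$. This contradiction proves Theorem 2(b). ∎

*Stripes.* Suppose that Theorem 4 fails. Then there is a sequence of *Stripe* layouts, or of *Patch* layouts, with $\varepsilon\to0$, $\eta\to1$ and $f\to f_0\in I$.

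We need one fact about Bessel zeros. Consecutive zeros $j_l$ of $J_1$ are more than $\pi$ apart, and $j_l-\pi(l+\frac14)\to0$ (Watson, 1944). Since $j_1=3.8317\ldots$, every $j\in Z$ satisfies
$$2j\equiv\frac\pi2-\omega\pmod{2\pi},\qquad0<\omega<0.2.\tag{10}$$
In particular, $\sin2j>0.98$.

Let $u=u(x_1)$. Let $H$ be the conjugate function operator, which multiplies $\hat u(k)$ by $-i\operatorname{sgn}k$. By (9) and (10),
$$-\big\langle u(\cdot+2R_L)\,Hu\big\rangle=\int\sin(2R_L|k|)\,d\mu\ge0.98\,f_0(1-f_0)-o(1).\tag{11}$$
The set $E=\{u>1/2\}$ satisfies $\langle(u-1_E)^2\rangle\le\sigma\to0$. Since $H$ is a contraction in $L^2$, we may replace $u$ by $1_E$ on the left of (11). That expression is unchanged when $E$ is replaced by its complement. So we may assume that $E$ has density $p\le1/2$, with $p(1-p)\to f_0(1-f_0)$.

Stein and Weiss showed that the distribution of $Y=H1_E$ depends only on $p$. We recall the standard argument. Identify one period with the unit circle. Then $1_E+iY$ is the boundary value of an analytic map from the disc into the strip $0<\operatorname{Re}z<1$, which sends the center to $p$. Its boundary values lie on the edges of the strip. By the mean value property, they are distributed according to harmonic measure at $p$. Therefore $Y$ is symmetrically distributed, and
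$$\operatorname{Prob}(Y>y)=\frac1\pi\arctan\frac{\sin\pi p}{\sinh\pi y},\qquad y>0.$$
Its negative part thus satisfies $\langle Y_-^2\rangle=p(1-p)/2$ and
$$\langle Y_-\rangle\le\frac1\pi\int_0^\infty\arctan\frac1{\sinh\pi y}\,dy=\frac{2\mathsf G}{\pi^2}<0.186,$$
where $\mathsf G=0.9159\ldots$ is Catalan's constant. Using the Cauchy–Schwarz inequality for the first bound below, we get
$$-\big\langle1_E(\cdot+2R_L)\,Y\big\rangle\le\min\Big\{p\sqrt{\tfrac{1-p}2},\ 0.186\Big\}\le0.87\,p(1-p).$$
The last step uses the first bound for $p\le1/3$ and the second for $1/3\le p\le1/2$. This contradicts (11).

*Patches.* Measure lengths in units of the lattice spacing. Along a subsequence the lattice type is fixed, and the patch radius and the two values of $u$ converge. The total power has a positive limit, so the limiting radius $r$ is positive and the limiting values differ. The limiting Fourier coefficient at a reciprocal vector $k\ne0$ therefore vanishes only if $r|k|\in Z$.

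By (10), each $j\in Z$ has $\sin4j<0.4$, $\sin8j<0$ and $\sin16j<0$. Hence at most one of the numbers $r|k|$, $2r|k|$, $4r|k|$, $8r|k|$ belongs to $Z$. In one of the pairs $(k,2k)$ and $(4k,8k)$, both members thus carry power bounded away from zero.

In the original units these are wave numbers $q$ and $2q$, and both are eventually admissible. Applied to $q$, Eqs. (9) and (10) give $\sin4R_Lq\le0.4+o(1)$. Applied to $2q$, they give $\sin4R_Lq\ge0.98-o(1)$. This contradiction completes Theorem 4. ∎

## III. DISCUSSION

### A. Comparison with earlier results

The theorems change the picture of the continuous model near $N_s=N_o$ in three ways:

1. The *Salt and Pepper* band has zero width.
2. For non-exceptional fractions, segregation in nearly optimal layouts does not fade as the preference vanishes.
3. For all but countably many fractions, the scale of these layouts is much smaller than the connection radius.

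The function $g$ shows why a comparison of a few shapes misses this behavior. At $f=1/2$ it vanishes on about $|\varepsilon|^{-2/3}$ circles of wave vectors, and the period predicted by Chklovskii and Koulakov is of the order set by the innermost one. A layout can use many of these circles to become sharp at almost no cost. For unequal fractions two families of circles must nearly coincide, and this is where arithmetic enters.

Our results on efficiency do not address moderate preferences such as $N_s/N_o=3$, where annealing finds stripes and patches. They therefore do not bear on the comparison with macaque and *Cebus* data at such ratios.

A related question was posed by Banakh and Protasov, 2015: can a measurable set occupy exactly half of every unit disc? In our terms this asks for a sharp layout, not necessarily periodic, with ideal wiring at $\varepsilon=0$ and $f=1/2$. Our theorems concern $\varepsilon\ne0$ and neither use nor imply an answer to it.

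### B. Further development of the theory

First, the theorems are asymptotic, and we give no numerical range of $\varepsilon$ in which stripes lose. By (5) and (8), $1-\eta^*\ge c|\varepsilon|^{2/3}$, but we do not know the true rate. We have not identified exact minimizers or shown that they exist.

Second, we have not computed the limiting efficiency at exceptional fractions, or the best efficiency of stripes. At finitely many exceptional fractions in each interval $I$, our results leave open that stripes or patches are optimal.

Third, we have treated neurons as a continuum. The finest wavelength in our construction is of order $|\varepsilon|^{2/3}$ connection radii. It spans many neurons when $|N_s-N_o|\gg N_o^{1/4}$, with the connection numbers counted in neurons. A lattice simulation would need this condition together with $|N_s-N_o|\ll N_o$ in order to display these layouts.
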